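# Nested odd circuit constraints for edge coloring in every degree

Claude

*Autonomous unpublished manuscript*

Nemhauser and Park showed that odd circuit constraints raise the fractional chromatic index of a 3-regular graph above 3 whenever four colors are needed, and they separated these constraints efficiently. We extend this to all simple graphs of maximum degree $\Delta\ge3$, using inequalities that raise the linear programming value to the chromatic index itself. For fixed $\Delta$, a fractional solution of value below $\Delta+1$ yields either a violated inequality or a $\Delta$-coloring, in time polynomial in the sizes of the graph and the solution. Under the exponential time hypothesis, no family of valid inequalities admits such a procedure with exponent $o(\Delta)$. Unconditionally, the worst-case number of Chvátal rounds needed to decide the chromatic index lies between $\lfloor\Delta/3\rfloor-1$ and $\Delta-2$.

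*edge coloring, integer programming, separation, Chvátal rank*

## 1. Introduction

A *$k$-coloring* of a graph $G=(V,E)$ assigns one of $k$ colors to each edge so that adjacent edges receive different colors. The least such $k$ is the *chromatic index* $\chi(G)$. For simple graphs, Vizing [17] determined it to within one in terms of the maximum degree $\Delta(G)$.

**Theorem 1** (Vizing). *Every simple graph satisfies $\Delta(G)\le\chi(G)\le\Delta(G)+1$.*

Deciding between the two values is NP-complete for regular graphs of any fixed degree at least 3, see Holyer [7] and Leven and Galil [12].

Nemhauser and Park [13] approached this decision through the linear program that covers the edges by matchings. For 3-regular graphs they proved that adding the odd circuit constraints gives a value above 3 exactly when $\chi(G)=4$. Their separation procedure turns a solution of value 3 into a violated constraint or a 3-coloring. For maximum degree $k>3$ they used one constraint for each subgraph of maximum degree $k-1$ and chromatic index $k$, and they left separation open. By the hardness results above, even recognizing these subgraphs is coNP-complete.

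Later polyhedral work includes other formulations of edge coloring, see Lee and Leung [10] and Lee, Leung and de Vries [11], and facets of the analogous covering formulation of node coloring, see Hansen, Labbé and Schindl [6]. We know of no earlier extension of the theorem and separation procedure of [13] to higher degree.

We give such an extension and determine, up to constant factors, the Chvátal rank and (conditionally) the running-time exponent that any extension requires. Section 2 states the earlier theorem and shows that its margin over 3 can be exponentially small. Section 3 introduces the nested odd circuit inequalities. Section 4 proves the main theorem: for simple graphs with $\Delta\ge3$ these inequalities give the value $\chi(G)$ exactly, and for fixed $\Delta$ they can be separated in polynomial time, in the same sense as in [13]. Section 5 encodes constraint systems on $n$ variables by simple graphs of maximum degree $3n$, in a way that preserves fractional solutions. Section 6 deduces the lower bounds. In particular, no family of inequalities of bounded Chvátal rank suffices for all degrees.

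## 2. Fractional edge coloring and odd circuits

Let $G$ be simple, and introduce a variable $x_M$ for each maximal matching $M$. The fractional edge coloring problem, see Seymour [15] and Stahl [16], is

$$\text{(LP)}\qquad \min\Big\{1x:\ \sum_{M\ni e}x_M\ge1\ \text{ for } e\in E,\quad x\ge0\Big\}.$$

Let $Q(G)$ be its feasible region and $P(G)$ the convex hull of its integer points. The minimum of $1x$ over $P(G)$ is $\chi(G)$. An algorithm receives a point $x$ as the list of its positive coordinates and their matchings.

For a set $\mathcal B$ of maximal matchings, put $x(\mathcal B)=\sum_{M\in\mathcal B}x_M$. For $F\subseteq E$, let $x[F]$ be the total weight of the matchings that meet $F$, and let $\Delta(F)$ be the maximum degree of $(V,F)$. Summing the edge constraints at one node gives

$$x[F]\ge\Delta(F)\qquad\text{for } x\in Q(G).\tag{1}$$

The *odd circuit constraints* are

$$x[C]\ge3\qquad\text{for every odd circuit } C.\tag{2}$$

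The result we improve is the following [13, Theorems 3 and 4].

**Theorem 2** (Nemhauser and Park). *If $G$ is 3-regular and $\chi(G)=4$, then (LP) with the constraints (2) has value greater than 3. More generally, if $\Delta(G)=k$ and $\chi(G)=k+1$, the value exceeds $k$ after adding $x[E(H)]\ge k$ for all subgraphs $H$ with $\Delta(H)=k-1$ and $\chi(H)=k$.*

The increase can be very small, even on the flower snarks used as test problems in [13]. For odd $m\ge3$, the flower snark $J_m$ has $m$ blocks. Block $i$ consists of a center $h_i$ joined to three leaves $v_{i,0},v_{i,1},v_{i,2}$. For $i<m$, layer $i$ consists of the three edges $v_{i,p}v_{i+1,p}$. Layer $m$ consists of the edges $v_{m,p}v_{1,\tau(p)}$, where $\tau$ fixes 0 and exchanges 1 and 2. Isaacs [8] proved that $\chi(J_m)=4$.

**Proposition 1.** *For $J_m$, the value of (LP) with all constraints (2) is at most $3+6/(2^m-2)$.*

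**Proof.** Consider the sequences $p_0,\dots,p_m$ in $\{0,1,2\}$ with consecutive terms distinct and $p_0=\tau(p_m)$. Each defines a perfect matching: take the edge of layer $i$ at $v_{i,p_i}$, and match each center to the remaining leaf of its block.

In a triangle, the number of walks of length $r$ with prescribed ends is $(2^r+2(-1)^r)/3$ if the ends coincide and $(2^r-(-1)^r)/3$ otherwise. Hence there are $2^m$ sequences. A layer edge lies in at least $(2^m-2)/3$ of the matchings. An edge at $h_i$ allows two choices of $(p_{i-1},p_i)$, so it lies in at least $2(2^{m-1}-1)/3=(2^m-2)/3$ of them. Giving each matching weight $3/(2^m-2)$ therefore yields a point of $Q(J_m)$ with the stated value.

It remains to show that an odd circuit $C$ is missed by at most two of these matchings. The circuit crosses the boundary of each block an even number of times, so its intersections with the layers all have the same parity. It has zero or two edges inside each block, so this parity is odd.

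Suppose one of our matchings misses $C$. Then $C$ has exactly one edge in each layer. If $C$ enters and leaves block $i$ at the same leaf, that leaf is matched to $h_i$. Otherwise $C$ passes through $h_i$, which is matched to the third leaf. Thus $C$ determines every set $\{p_{i-1},p_i\}$, and at most two sequences are possible. □

We measure the depth of an inequality by rounds of rounding, following Chvátal [2]. Put $Q^{(0)}=Q(G)$. Let $Q^{(r+1)}$ consist of the points of $Q^{(r)}$ that satisfy $ax\ge\lceil\beta\rceil$ whenever $a$ is integral and $ax\ge\beta$ holds on $Q^{(r)}$. Each $Q^{(r)}$ contains $P(G)$ and is a rational polyhedron, see Schrijver [14]. An inequality has *rank at most $r$* if it holds on $Q^{(r)}$.

## 3. Nested odd circuit inequalities

An odd circuit shows that any matching missing it cannot be a color class of a 3-coloring. We iterate this observation, and keep track of the matchings that have not been ruled out.

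For $j\ge2$, an *obstruction $T$ of level $j$* has an edge set $F(T)\subseteq E$ and a set $\mathcal B(T)$ of maximal matchings. It is formed by one of three rules.

(a) $F(T)$ consists of $j+1$ edges at one node, and $\mathcal B(T)=\emptyset$.

(b) $j=2$, $F(T)$ is an odd circuit, and $\mathcal B(T)=\emptyset$.

(c) $j\ge3$, and obstructions $T_1,\dots,T_p$ of level $j-1$ are given, with $p\ge1$. The set $F(T)$ contains every $F(T_i)$ and satisfies $\Delta(F(T))\ge j$, and
$$\mathcal B(T)=\{M:\ M\text{ meets every }F(T_i)\}\ \cup\ \mathcal B(T_1)\cup\dots\cup\mathcal B(T_p).$$

The *nested odd circuit inequality* of $T$ is

$$x[F(T)]+x(\mathcal B(T))\ge j+1.\tag{3}$$

Its coefficients are 0, 1 or 2, and rule (b) gives the constraints (2). An obstruction is stored as a tree of edge sets, without listing $\mathcal B(T)$. In time polynomial in the sizes of the tree and the graph, one can check the rules and compute the coefficient of any given matching.

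**Proposition 2.** *An inequality (3) of level $j$ has rank at most $j-1$. In particular, it is valid for $P(G)$.*

**Proof.** Under rule (a), the inequality is an instance of (1). Under rule (b), let the circuit $C$ have $2h+1$ edges. A matching contains at most $h$ of them, so $x[C]\ge(2h+1)/h>2$ on $Q(G)$, and one rounding suffices.

Under rule (c) we use induction on $j$. Suppose that some $x\in Q^{(j-2)}$ gives the left side of (3) a value at most $j$. By (1), $x[F(T)]=j$ and $x(\mathcal B(T))=0$. Choose $M$ meeting $F(T)$ with $x_M>0$. Since $M\notin\mathcal B(T)$, it misses some $F(T_i)$. As $F(T_i)\subseteq F(T)$ and $\mathcal B(T_i)\subseteq\mathcal B(T)$, we obtain
$$x[F(T_i)]+x(\mathcal B(T_i))\le j-x_M<j,$$
contrary to the induction hypothesis.

The left side of (3) attains its minimum on the polyhedron $Q^{(j-2)}$, so that minimum exceeds $j$. One more rounding gives (3). □

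## 4. A separation procedure for graphs of any degree

The term $x(\mathcal B(T))$ is what makes separation possible. An obstruction need only rule out the matchings that the current solution uses.

**Lemma 1.** *Let $S$ be a set of $N\ge1$ maximal matchings, let $j\ge2$, and let $F\subseteq E$ satisfy $\Delta(F)\ge j$. In $O(jN^{j-2}|E|)$ steps one can find either a $j$-coloring of $F$ or an obstruction $T$ of level $j$ with $F(T)\subseteq F$ and $\mathcal B(T)\cap S=\emptyset$.*

**Proof.** There are three cases.

1. If $\Delta(F)>j$, apply rule (a).

2. If $\Delta(F)=j=2$, then $F$ is a disjoint union of paths and circuits. Return an odd circuit if there is one, and a 2-coloring otherwise.

3. If $\Delta(F)=j\ge3$, call the procedure on $F\setminus M$ and $j-1$ for each $M\in S$, keeping the same $S$. This is allowed because $\Delta(F\setminus M)\ge j-1$. If a call returns a coloring, add $M\cap F$ as its last color class. Otherwise the calls return obstructions $T_M$, which we combine by rule (c) with $F(T)=F$. Each $M\in S$ misses $F(T_M)$ and, by induction, lies in no $\mathcal B(T_{M'})$. Hence $M\notin\mathcal B(T)$.

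There are at most $1+N+\dots+N^{j-2}$ calls. Forming and examining the edge set of one call takes $O(|E|)$ steps. □

Let $\chi_j(G)$ be the value of (LP) with all inequalities (3) of level at most $j$. Only finitely many of these inequalities are distinct, so the value is attained.

**Theorem 3.** *Let $G$ be a simple graph with $\Delta(G)=k\ge3$.*

(i) *$\chi_k(G)=\chi(G)$. Moreover, $\chi_{k-1}(G)>k$ if and only if $\chi(G)=k+1$.*

(ii) *Let $x\in Q(G)$ have $N$ positive coordinates and satisfy $1x<k+1$. After reading $x$, one can find a $k$-coloring or a violated inequality of level $k$ in $O(kN^{k-2}|E|)$ steps.*

(iii) *If in addition $1x=k$, one can find a $k$-coloring or a violated inequality of level $k-1$ in $O(kN^{k-3}|E|)$ steps.*

**Proof.** Let $S$ be the support of $x$. For (ii), apply Lemma 1 with $F=E$ and $j=k$. If it returns an obstruction, the left side of (3) is at most $1x<k+1$.

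For (iii), choose $M\in S$ and apply the lemma with $F=E\setminus M$ and $j=k-1$. A $(k-1)$-coloring of $F$ extends by $M$ to a $k$-coloring of $G$. For an obstruction, the left side of (3) is at most $k-x_M<k$.

For (i), inequality (1) and Proposition 2 give $k\le\chi_{k-1}(G)\le\chi_k(G)\le\chi(G)$. This settles the case $\chi(G)=k$. Otherwise $\chi(G)=k+1$ by Theorem 1, and neither procedure can return a coloring. Then (ii) cuts off every point of value below $k+1$, and (iii) cuts off every point of value $k$. □

For 3-regular graphs, part (iii) is the procedure of [13]. Parts (i) and (ii) raise the value to exactly 4, with separation in $O(N|E|)$ steps; compare Proposition 1. For maximum degree 4, part (iii) also takes only $O(N|E|)$ steps.

The subgraph constraints of Theorem 2 are among the inequalities (3). To see this, apply Lemma 1 with $F=E(H)$, $j=k-1$ and $S$ the set of all maximal matchings.

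As in [13], pricing after cuts have been added is a weighted matching problem with additional 0–1 variables, here recording which edge sets of each tree the matching meets. We claim no polynomial bound for pricing or for the number of cuts.

## 5. Encoding constraint systems by edge colorings

Both the rank in Proposition 2 and the exponent in Theorem 3 grow linearly with the degree. To show that this is unavoidable, we need a reduction that uses few colors and also carries fractional solutions.

A *constraint system* has $n$ variables, each with the same $q\ge2$ possible values, and a nonempty list of forbidden *patterns*. A pattern is a nonempty set of pairs $(i,c)$, consisting of a variable and a value, in which no variable is repeated. A *solution* is an assignment of values that contains no forbidden pattern. The solutions correspond to the integer points of
$$R=\Big\{z\ge0:\ \sum_c z_{ic}=1\ \text{ for all } i,\quad \sum_{(i,c)\in\Gamma}(1-z_{ic})\ge1\ \text{ for all patterns }\Gamma\Big\}.$$

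**Theorem 4.** *Given a constraint system and an integer $k\ge3n$, one can construct a simple graph $G$ with $\Delta(G)=k$ and an affine map $z\mapsto x(z)$ with integer coefficients and constant term, such that*

(i) *$x(z)\in Q(G)$ and $1x(z)=k$ for every $z\in R$;*

(ii) *if $\chi(G)=k$, then the system has a solution.*

*The construction takes time polynomial in $k$, $q$ and the number of patterns.*

Until the last step of the construction we allow parallel edges. We also allow *loose* edges, which have only one end attached. A *wire* is an ordered pair of loose edges. In a coloring it is *equal* if its two edges have the same color, and *unequal* otherwise. This way of carrying information is due to Holyer [7], and Leven and Galil [12] extended his reduction to higher degree. The additional property needed here is that changing one variable changes only three color classes.

Label the Petersen graph with nodes $a_i,b_i$, for $i$ modulo 5, and edges $a_ia_{i+1}$, $b_ib_{i+2}$ and $a_ib_i$. The edges $a_ib_i$ are the *spokes*. We begin with a well-known parity fact, see Seymour [15].

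**Lemma 2.** *Add $k-3\ge0$ of its perfect matchings, repetitions allowed, to the Petersen graph as parallel edges. The resulting $k$-regular graph has no $k$-coloring, even after one node is deleted.*

**Proof.** A perfect matching has zero or two edges between $a$-nodes. Indeed, if $a_ia_{i+1}$ were the only one, three spokes would be used, leaving the nonadjacent nodes $b_i,b_{i+1}$. The enlarged graph thus has an odd number of edges between $a$-nodes, so it cannot be partitioned into perfect matchings.

Deleting a node $u$ leaves nine nodes and $4k$ edges. In a $k$-coloring, each color would have four edges and be absent at exactly one node. Each node would lack as many colors as it had edges to $u$, so the coloring would extend to $u$. □

The next lemma uses the Hajós union, which was applied to edge coloring by Jakobsen [9]. Call $(H,C)$ a *good pair* if $\Delta(H)\le k$, the graph $H$ has no $k$-coloring, $C$ is an odd Hamiltonian circuit of $H$, and $H-E(C)$ has a $(k-2)$-coloring.

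**Lemma 3.** *For $k\ge3$ and $q\ge2$ there is a good pair with $O(kq)$ nodes that has $q$ pairwise nonadjacent nodes of degree 2.*

**Proof.** Let $(H,C)$ and $(H',C')$ be disjoint good pairs, with nodes $v,v'$ whose degrees sum to at most $k+2$. *Join* them by deleting edges $vw$ of $C$ and $v'w'$ of $C'$, identifying $v$ with $v'$, and adding $ww'$. The identified node has degree $d(v)+d(v')-2\le k$, and the other degrees are unchanged.

The result is a good pair. The two circuits merge into a Hamiltonian circuit of odd length $|C|+|C'|-1$. At most $k-2$ edges outside it meet the identified node, so the two $(k-2)$-colorings combine after a permutation of colors. Finally, in a $k$-coloring the color of $ww'$ would be absent at the identified node on at least one of the two sides. Giving that color to the deleted edge on that side would color $H$ or $H'$.

Now let $u_1,u_2,u_3$ be the neighbors of $a_0$ in the Petersen graph. Choose perfect matchings $M_1\ni a_0u_1$ and $M_2\ni a_0u_2$. For $0\le r\le k-3$, form $H_r$ by adding $k-3-r$ copies of $M_1$ and $r$ copies of $M_2$, and then deleting $a_0$. The circuit
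$$a_1a_2a_3a_4b_4b_2b_0b_3b_1a_1$$
leaves the matching $\{a_2b_2,a_3b_3,b_1b_4\}$ and the $k-3$ added matchings. By Lemma 2, it forms a good pair with $H_r$. The degrees of $u_1,u_2,u_3$ in $H_r$ are $r+2$, $k-1-r$ and $k-1$.

For $0\le r<k-3$, join $u_2$ of $H_r$ to $u_1$ of $H_{r+1}$. Their degrees sum to $k+2$. The resulting good pair $H^*$ has two nodes of degree 2, namely $u_1$ of $H_0$ and $u_2$ of $H_{k-3}$. It also has a third node, $u_3$ of $H_0$, of degree $k-1$.

Join this third node to one of the two specified degree-2 nodes of a fresh copy of $H^*$. The identified node again has degree $k-1$, and we gain a node of degree 2. Do this $q-2$ times. Every join identifies copies of the $u_i$ and adds an edge between nodes that are not such copies. The copies of the $u_i$ therefore stay pairwise nonadjacent. □

We can now build the graph that represents one variable.

**Lemma 4.** *For $k\ge3$, $q\ge2$ and $d\ge1$ there is a graph $W$ of maximum degree at most $k$ whose loose edges form $d$ wires of each of $q$ types. Its edges are divided into* active *and* passive *edges, all loose edges being active, so that*

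(i) *the passive edges have a $(k-3)$-coloring;*

(ii) *for each type $c$, the active edges have a 3-coloring in which the wires of type $c$ are equal and all other wires are unequal;*

(iii) *in every $k$-coloring of $W$, there is a type all of whose wires are equal.*

**Proof.** First let $d=1$. Take $(H,C)$ from Lemma 3 and a $(k-2)$-coloring of $H-E(C)$. Make $C$ and one color class active, and the rest passive. Remove the $q$ specified nodes, keeping the two edges at each as a wire.

For (ii), color $C$ alternately with colors 1 and 2, starting and ending at the $c$-th specified node, and give the other active edges color 3. For (iii), a $k$-coloring with all wires unequal would be a $k$-coloring of $H$.

To increase $d$ we use a *splitter*. Add $k-3$ passive copies of every spoke to the Petersen graph, whose own edges are active. Remove $a_0$, $b_0$ and the edges between them. The loose edges left at $a_1,a_4$ form one *output* wire, and those at $b_2,b_3$ form another. Cut $a_2a_3$ into two loose edges, which form the *input* wire.

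In any $k$-coloring of the splitter with equal input, both outputs are equal. To prove this, restore $a_2a_3$. Every color occurs at all eight nodes, hence on an even number of output edges. If one output had two different colors, the other would have the same two. We could then restore $a_0$ and $b_0$ and use the remaining $k-2$ colors between them, contrary to Lemma 2.

The active edges of the splitter have a 3-coloring with all three wires equal. Give the spokes color 3, and alternate 1 and 2 around the two 5-circuits, starting at $a_0$ and at $b_0$.

They also have a 3-coloring with all three wires unequal. Give $b_1b_4$ color 3, and give the successive edges of
$$a_1a_2b_2b_4a_4a_3b_3b_1a_1$$
the colors $3,1,2,1,2,3,2,1$. The loose edges at $(a_2,a_3)$, $(a_1,a_4)$ and $(b_2,b_3)$ then receive $(2,1)$, $(2,3)$ and $(3,1)$.

Splice a wire of type $c$, edge by edge, to the input of a new splitter, and give both outputs type $c$. This preserves (i) and (iii). It preserves (ii) because one of the two colorings above agrees with the spliced wire after a permutation of colors. Repeat until there are $d$ wires of each type. □

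**Proof of Theorem 4.** Let $d$ be the number of patterns. Take a copy $W_i$ of $W$ for each variable $i$, with the values as types, and put its active edges in a set $A_i$.

For each pattern $\Gamma$, with $j=|\Gamma|$, add three new nodes $s,t,w$ and the following edges.

- For each $(i,c)\in\Gamma$, take an unused wire $(e_i,e_i')$ of type $c$ in $W_i$. Attach $e_i$ to $s$ and $e_i'$ to $t$. Add an edge $l_i$ between $s$ and $w$ and an edge $g_i$ between $s$ and $t$, and put both in $A_i$.
- Add $k-3j$ passive edges between $s$ and $t$.
- Add one *test edge* $tw$.

The degrees of $s,t,w$ are $k$, $k-j+1$ and $j+1$. Give each remaining loose edge a new end node. The resulting graph $G_0$ has maximum degree $k$.

*From colorings to solutions.* Suppose $G_0$ has a $k$-coloring. By Lemma 4(iii), we can assign to each variable $i$ a value all of whose wires in $W_i$ are equal. Consider any pattern. The color of its test edge occurs at $s$, because $s$ has degree $k$. Edges from $s$ to $t$ or $w$ are adjacent to the test edge, so this color is on some $e_i$. Since $e_i'$ is adjacent to the test edge, that wire is unequal. Thus the assignment does not contain the pattern, and it is a solution.

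*Partial colorings.* Choose disjoint sets $K_1,\dots,K_n$ of three colors each. Color the passive edges of $W_i$ with the colors outside $K_i$. Color the passive edges of each pattern with the $k-3j$ colors outside the sets $K_i$ of its variables. This fixed coloring has the following property.

(A) No passive edge with a color in $K_i$ is adjacent to an edge of $A_i$.

For each variable $i$ and value $c$, Lemma 4(ii) gives a coloring $\varphi_{ic}$ of the active edges of $W_i$ by $K_i$. Extend it to $A_i$ at each pattern involving $i$. If $(e_i,e_i')$ is equal, give $l_i$ and $g_i$ the two other colors of $K_i$. If it is unequal, give $l_i$ the color of $e_i'$, and give $g_i$ the color of $K_i$ not on the wire. In the second case the color of $e_i$ is absent at $t$ and $w$. Hence:

(B) If a pattern contains $(i,c')$ with $c'\ne c$, then some color of $K_i$ is absent at both ends of its test edge, under $\varphi_{ic}$ and the passive coloring.

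*Removing parallel edges.* Replace each edge $uv$ other than a test edge by a new copy of $K_{k,k}$ with one edge $u'v'$ deleted, together with edges $uu'$ and $v'v$. The resulting graph $G$ is simple and has maximum degree $k$.

In a $k$-coloring of $G$, each color occurs at all $2k$ nodes of a copy. By parity, $uu'$ and $v'v$ have the same color. So a $k$-coloring of $G$ gives one of $G_0$, which proves (ii).

Conversely, a replacement has a $k$-coloring with any prescribed color on $uu'$ and $v'v$. If $uv$ was passive, fix such a coloring with the color of $uv$, and make all the new edges passive. If $uv\in A_i$, fix such a coloring with some color of $K_i$. Put the new edges with colors in $K_i$ into $A_i$, and make the others passive. Define $\varphi_{ic}$ on the replacement by permuting $K_i$ so that $uu'$ and $v'v$ receive the former color $\varphi_{ic}(uv)$. Properties (A) and (B) continue to hold in $G$.

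*The affine map.* For $\gamma\in K_i$, let $M(\gamma,c)$ consist of the passive edges of color $\gamma$ and the edges of $A_i$ that have color $\gamma$ under $\varphi_{ic}$. By (A), this is a matching. For each test edge covered by (B), choose one absent color $\gamma\in K_i$ and add the edge to $M(\gamma,c)$. The test edges are pairwise disjoint, so we still have matchings. For a color $\gamma$ outside all the $K_i$, let $M(\gamma)$ consist of the passive edges of that color.

Extend each of these matchings, once and for all, to a maximal matching. Writing $\varepsilon_M$ for the unit vector of $M$, put
$$x(z)=\sum_{i}\sum_{c}z_{ic}\sum_{\gamma\in K_i}\varepsilon_{M(\gamma,c)}\ +\sum_{\gamma\notin K_1\cup\dots\cup K_n}\varepsilon_{M(\gamma)}.$$

Let $z\in R$. Then $x(z)\ge0$ and $1x(z)=3n+(k-3n)=k$. Since $\sum_cz_{ic}=1$, every passive edge and every edge of each $A_i$ is covered with weight at least 1. By (B), the test edge of $\Gamma$ is covered with weight at least $\sum_{(i,c)\in\Gamma}(1-z_{ic})\ge1$. This proves (i). Every step, including those in Lemmas 3 and 4, takes polynomial time. □

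## 6. Lower bounds for rank and separation

Let $\rho(k)$ be the least $r$ such that $\min\{1x:x\in Q^{(r)}\}>k$ for every simple graph $G$ with $\Delta(G)=k$ and $\chi(G)=k+1$.

The lower bound below combines Theorem 4 with the half-integral point argument of Chvátal, Cook and Hartmann [3]. See Fleming et al. [5] for later linear rank bounds for systems of clauses.

**Theorem 5.** *For every $k\ge3$,*
$$\lfloor k/3\rfloor-1\le\rho(k)\le k-2.$$
*Moreover, $\min\{1x:x\in Q^{(k-1)}\}=\chi(G)$ for every simple graph $G$ of maximum degree $k$.*

**Proof.** The upper bound and the last assertion follow from Proposition 2 and Theorem 3(i).

For the lower bound, put $n=\lfloor k/3\rfloor$. We may assume $n\ge2$. Take $n$ variables with values 0 and 1, and forbid all $2^n$ complete assignments. Theorems 1 and 4 give a simple graph $G$ with $\Delta(G)=k$ and $\chi(G)=k+1$. For $y\in[0,1]^n$, write $x(y)$ for the image of the point with $z_{i1}=y_i$ and $z_{i0}=1-y_i$.

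We claim that $x(y)\in Q^{(r)}$ whenever $y\in\{0,\frac12,1\}^n$ has at least $r+2$ coordinates equal to $\frac12$. For $r=0$, two such coordinates contribute 1 to every pattern inequality, so Theorem 4(i) applies.

Let $r\ge1$. By induction, $x(y)\in Q^{(r-1)}$. Let $ax\ge\beta$ hold on $Q^{(r-1)}$, with $a$ integral. If $ax(y)$ is an integer, it is at least $\lceil\beta\rceil$.

Suppose it is not an integer. The function $y\mapsto ax(y)$ is affine with integer coefficients and constant term. So its value has fractional part $\frac12$, and some coordinate equal to $\frac12$ has a nonzero coefficient. Changing that coordinate to 0 or 1 gives a point $y'$ with
$$ax(y')\le ax(y)-\tfrac12=\lfloor ax(y)\rfloor.$$
By induction, $x(y')\in Q^{(r-1)}$. Hence $\beta\le\lfloor ax(y)\rfloor$, and again $ax(y)\ge\lceil\beta\rceil$. This proves the claim.

Thus $x(\frac12,\dots,\frac12)$ lies in $Q^{(n-2)}$ and has value $k$, so $\rho(k)\ge n-1$. □

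For example, when $k\ge9$ all inequalities of rank one together, including the odd circuit constraints, fail to raise the value above $k$ on some graph that needs $k+1$ colors.

We turn to running time. A *separator* is an algorithm that receives a simple graph $G$ and a rational point $x\in Q(G)$ with $1x=\Delta(G)$. It must either return an inequality valid for $P(G)$ and violated by $x$, or correctly report that $\chi(G)=\Delta(G)$. It may use any valid inequalities. For $\Delta\ge3$, Theorem 3 gives a separator with running time $L^{O(\Delta)}$, where $L$ is the input length.

We use two facts about deciding whether a graph with $q$ nodes has a clique of size $p$. The problem is W[1]-complete with parameter $p$, see Downey and Fellows [4]. Under the exponential time hypothesis it has no algorithm with running time $f(p)q^{o(p)}$ for any computable $f$, see Chen, Huang, Kanj and Xia [1].

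**Theorem 6.** *Let $f$ be computable. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no separator runs in time $f(\Delta)L^{O(1)}$. Unless the exponential time hypothesis fails, no separator runs in time $f(\Delta)L^{o(\Delta)}$.*

**Proof.** Let $D$ be a graph on the node set $\mathbb Z_q$, and let $2\le p\le q$. Use variables $0,1,\dots,p$ with values in $\mathbb Z_q$. For $1\le i<j\le p$, forbid $\{(0,a),(i,b),(j,c)\}$ whenever $b-a$ and $c-a$ are equal or nonadjacent in $D$. This system has a solution exactly when $D$ has a clique of size $p$. Adding a constant to all values takes solutions to solutions.

The point $\bar z$ with all coordinates $1/q$ belongs to $R$, because $3(1-1/q)\ge1$. Apply Theorem 4 with $k=3(p+1)$, and give the separator $G$ and $x(\bar z)$. This input has length $q^{O(1)}$.

If there is a solution, $\bar z$ is the average of its $q$ translates. Their images are integer points of $Q(G)$, so $x(\bar z)\in P(G)$. No valid inequality is violated, and the separator must report $\chi(G)=k$. If there is no solution, Theorem 4(ii) shows that it cannot make this report. One call therefore decides the clique instance. Since $\Delta(G)=3(p+1)$, both assertions follow. □

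The graphs in these lower bounds are not regular, and the point in Theorem 6 need not be an extreme point of $Q(G)$. We have not proved the bounds under either restriction. The exact value of $\rho(k)$, within the range given by Theorem 5, also remains open.
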